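# Sharp Accuracy Thresholds for Neural Operator Predictors under Uniform and Non-Uniform Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sampled-data predictor feedback resets its prediction at every measurement. With an approximate predictor, the resets leave jumps in the input history. That history is fed back to a neural operator whose accuracy is certified only on smooth histories. We determine, up to constant factors, the worst-case accuracy needed to guarantee a small residual from bounded, compatible initial data.

The result covers every smooth, forward complete plant with input delay $D$ whose linearization grows like $G(t)=(1+t)^\nu e^{\lambda t}$, $\lambda>0$, under any smooth nominal feedback giving global asymptotic and local exponential stability. Let the predictor have error $\epsilon$ on a large ball of histories with $s$ bounded derivatives, and a sufficiently large Lipschitz bound $\Lambda$ in $L^p$, $p<\infty$. Let the sampling gaps lie in $[\tau,h]$. The threshold for $\epsilon$ has order $1/G(h)$ if $\tau\ge D$, and order $\Lambda^{-sp}\min\{\tau^s,G(h)^{-(1+sp)}\}$ if $\tau\le D_0$, for any fixed $D_0<D$.

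Thus non-uniform sampling can multiply the exponent by $1+sp$, and sampling can also be too fast. The same law holds for the sampling-horizon operator of Bhan, Quawas, Krstic and Shi when its output is measured in $C^s$. In the supremum norm its threshold is zero. Discarding measurements restores the order $1/G(h)$.

## I. Introduction

A controller with delayed inputs and sampled measurements must predict across the delay and then run in open loop until the next measurement. Bhan, Quawas, Krstic and Shi [1] proposed two neural operator implementations of this task. Their Case 1 learns the whole predicted trajectory over a sampling interval. Their Case 2 learns its initial point and integrates the nominal closed loop from there. They describe a tradeoff in which Case 1 needs uniform sampling, while Case 2 accepts irregular sampling but amplifies the operator error exponentially in the largest gap $h$.

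In this work, we find the exact order of the accuracy that these designs require for smooth, open-loop unstable plants. We consider operators that are accurate on histories with $s$ bounded derivatives and $\Lambda$-Lipschitz in $L^p$. Under the hypotheses of Theorem 1, the worst-case thresholds are as follows. Here $G$ is the growth of the open-loop linearization and $D_0<D$ is fixed.

| Sampling gaps | Order of the largest tolerable error |
|---|---|
| all equal to $h\le D_0$ | $\Lambda^{-sp}h^s$ |
| all equal to $h\ge D$, or arbitrary in $[D,h]$ | $G(h)^{-1}$ |
| arbitrary in $[\tau,h]$, with $\tau\le D_0$ | $\Lambda^{-sp}\min\{\tau^s,\ G(h)^{-(1+sp)}\}$ |

The table applies to both architectures, provided that the output of Case 1 is controlled together with $s$ derivatives. So irregular sampling does have an exponential price, but that price is set by the schedule. For $s=1$ and $p=2$, admitting gaps shorter than the delay triples the exponent.

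*a) Predictor feedback designs:* The hybrid law studied here is due to Karafyllis and Krstic [2]. Their Euler predictor has an error bound on all bounded histories, which gives stability for every schedule with bounded gaps. Open-loop growth of the error between samples appears in their analysis and in model-based networked control [3]. Neural operator predictors [4], [1] instead come with accuracy on a compact set of smooth histories. The conditions in [1], [2], [4] are stated as sufficient conditions, and we know of no matching necessary ones. Section IV explains why the theorem of [1] needs additional hypotheses.

Two further lines of work are close in spirit. For linear plants, quadrature of the predictor integral can cause high-frequency instability, which low-pass implementations prevent [5]–[7]. In imitation learning, errors away from the training data can compound [8], and long open-loop action sequences prevent this for open-loop stable dynamics [9]. Our short-gap and ripple examples use the high-frequency idea. We also borrow jump detection by vanishing moments [10] and a standard min–max Lipschitz extension [11], [12].

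*b) Notation:* Fix an integer $s\ge1$ and $p\in[1,\infty)$. The $C^s$ and $W^{s,\infty}$ norms are $\max_{k\le s}\|u^{(k)}\|_\infty$. Positive constants $c,C$ may change from line to line. They, and the constants in $O(\cdot)$, never depend on $\tau,h,\Lambda,\epsilon$, the schedule or the approximation. We write $a\asymp b$ when $cb\le a\le Cb$.

## II. Problem Formulation and Control Design

The plant is
$$\dot X(t)=f(X(t),U(t-D)),\qquad X\in\mathbb R^n,\quad U\in\mathbb R^m,\quad D>0, \tag{1}$$
with nominal feedback $\kappa$. Put $A=f_X(0,0)$, $B=f_U(0,0)$ and $\Gamma=\kappa'(0)$.

**Assumption 1.** The maps $f,\kappa$ are $C^{s+1}$ and vanish at the origin. The system $\dot X=f(X,u)$ is forward complete.

**Assumption 2.** The origin of $\dot X=f(X,\kappa(X))$ is globally asymptotically stable, and $H=A+B\Gamma$ is Hurwitz.

**Assumption 3.** The largest real part $\lambda$ of an eigenvalue of $A$ is positive.

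These assumptions hold throughout. Let $\nu+1$ be the largest size of a Jordan block whose eigenvalue has real part $\lambda$. Then
$$|e^{At}|\asymp G(t):=(1+t)^\nu e^{\lambda t},\qquad t\ge0 .$$

Let $\Phi(t,z)$ be the flow of the nominal closed loop. For $k\le s$, the function $\kappa_k(z)=\partial_t^k\kappa(\Phi(t,z))|_{t=0}$ is $C^1$ and vanishes at zero.

For a state and history $q=(X,U)\in\mathbb R^n\times L^\infty(-D,0)$, let $\mathcal P(q)=y(0)$, where $\dot y=f(y,U)$ and $y(-D)=X$. This is the endpoint of the predictor of [1], the only value that the controller uses. The sampling-horizon operator is
$$\mathcal M(q)(t)=\Phi(t,\mathcal P(q)),\qquad 0\le t\le h.$$

A schedule belongs to $\mathcal S(\tau,h)$ if $T_0=0$ and $\tau\le T_{i+1}-T_i\le h$. Uniform sampling is $\mathcal S(h,h)$. Write $U_i(\theta)=U(T_i+\theta)$ for $-D\le\theta<0$, and $q_i=(X(T_i),U_i)$. Both designs apply $U=\kappa(\hat Z)$, where on $[T_i,T_{i+1})$
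$$\text{Case 1: }\ \hat Z(t)=\hat{\mathcal M}(q_i)(t-T_i),\qquad\quad \text{Case 2: }\ \hat Z(t)=\Phi\big(t-T_i,\hat{\mathcal P}(q_i)\big).$$
We allow Case 1 on non-uniform schedules by dropping the unused end of its output.

We use the shifted state $Y(t)=X(t+D)$, which satisfies $\dot Y=f(Y,U(t))$ and $Y(T_i)=\mathcal P(q_i)$. The size of the full state is
$$\Xi(t)=|X(t)|+\sup_{t-D\le\theta<t}|U(\theta)| .$$

## III. Neural Operator Predictors off the Training Set

For $\bar R>0$, define the operating region and the training set
$$Q=\{|X|\le\bar R,\ \|U\|_\infty\le\bar R\},\qquad K=\{|X|\le\bar R,\ \|U\|_{W^{s,\infty}}\le\bar R\}.$$
Both carry the norm $\|q\|=|X|+\|U\|_{L^p}$, in which $K$ is compact. Every compact subset of $\mathbb R^n\times C^1$, as used in [1], lies in such a $K$ with $s=1$.

**Definition 1** (*Approximation*). An operator on $\mathbb R^n\times L^\infty$ is an $(\epsilon,\Lambda)$-approximation if it is within $\epsilon$ of the exact operator on $K$ and is $\Lambda$-Lipschitz on $Q$. Outputs are measured in $\mathbb R^n$ in Case 2 and in $C^0[0,h]$ in Case 1. *Case 1s* is Case 1 with outputs in $C^s[0,h]$, measured in that norm.

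We first record the robustness of the nominal loop.

**Lemma 1.** For each $\rho>0$ there are $c,C,\mu>0$ with the following properties.

(i) If $|z|,|z'|\le\rho$, then $|\Phi(t,z)|\le Ce^{-\mu t}|z|$ and $\|\Phi(\cdot,z)-\Phi(\cdot,z')\|_{C^s[0,\infty)}\le C|z-z'|$.

(ii) If $\dot y=f(y,\kappa(y+d))$, $|y(0)|\le\rho$, and $|d|\le\bar d\le c$ on $[0,t)$, then $|y(t)|\le Ce^{-\mu t}|y(0)|+C\bar d$.

For a forward complete system, bounded initial states and bounded inputs give solutions that are uniformly bounded on $[0,D]$ [13]. The inequalities of Gronwall and Hölder then show that $\mathcal P$ is bounded and Lipschitz on $Q$, and that $\sup_{[0,D]}|X|\le C\,\Xi(0)$ for bounded data. By Lemma 1(i), the exact operators in all three cases have a Lipschitz constant $\Lambda_*$ on $Q$ that is independent of $h$.

The next lemma identifies the amplification over one gap.

**Lemma 2.** For each $\rho>0$ there are $c,C>0$ such that the following holds. Let $z(t)=\Phi(t,z_0)$ with $|z_0|\le\rho$. Let $\dot y=f(y,\kappa(z+g))$ on $[0,\Delta]$, and put $d=y-z$. If $|d(0)|+\|g\|_\infty\le\eta$ and $G(\Delta)\eta\le c$, then $|d(t)|\le CG(t)\eta$ on $[0,\Delta]$. If also $g=0$, then
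$$|d(t)-e^{At}d(0)|\le C\big(|z_0|+G(t)\eta\big)G(t)\eta . \tag{2}$$

Let $E_i$ be the approximate operator minus the exact operator, evaluated at $q_i$.

**Lemma 3.** For each $\rho>0$ there are $c,C,\mu>0$ such that the following holds in all three cases. Suppose that $|Y(0)|\le\rho$, the gaps are at most $h$, $\|E_j\|\le\eta$ for $j\le i$, and $G(h)\eta\le c$. Then, for $j\le i$ and $t\in[T_j,T_{j+1})$,
$$|\hat Z(t)-Y(t)|\le CG(t-T_j)\eta,\qquad |Y(t)|+|\hat Z(t)|\le Ce^{-\mu t}|Y(0)|+CG(h)\eta . \tag{3}$$

It remains to control $E_i$, since $q_i$ need not lie in $K$. The following lemma bounds the distance caused by jumps. Put $T_{-1}=-D$.

**Lemma 4.** Let $U$ have $W^{s,\infty}$ norm at most $S$ on each $(T_{j-1},T_j)$, $0\le j\le i$. At each $T_j\in(T_i-D,T_i)$, suppose that $U,\dots,U^{(s-1)}$ jump by at most $J_j$, where $J_j^{1/s}\le\min\{1,T_j-T_{j-1}\}$. Then there is a history $V$ with
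$$\|V\|_{W^{s,\infty}}\le S+C_s,\qquad \|U_i-V\|_{L^p}^p\le C_s^p\sum_{T_i-D<T_j<T_i}J_j^{\,p+1/s},$$
where $C_s$ depends only on $s$.

The four lemmas are proved in Appendix A.

## IV. Stability Analysis

Fix $R>0$. Initial data are *admissible* if
$$|X(0)|+\|U_0\|_{W^{s,\infty}}\le R,\qquad U_0^{(k)}(0^-)=\kappa_k(\mathcal P(q_0))\quad(0\le k<s).$$
The second condition is compatibility with the feedback law. Every $X(0)$ has a compatible history, namely $\theta\mapsto\kappa(\Phi(\theta+D,X(0)))$.

**Definition 2** (*Threshold*). Fix a residual $r>0$. An accuracy $\epsilon>0$ is *tolerated* if there is $\beta\in\mathcal{KL}$ such that
$$\Xi(t)\le\beta(\Xi(0),t)+r,\qquad t\ge0, \tag{4}$$
for all $(\epsilon,\Lambda)$-approximations, all schedules in $\mathcal S(\tau,h)$ and all admissible data. The threshold $\epsilon^*(\tau,h,\Lambda)$ is the supremum of the tolerated accuracies, or zero if there are none.

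Estimate (4) is the form of practical stability used in [1]. Our main result determines its threshold.

**Theorem 1.** Let Assumptions 1–3 hold. Fix $R>0$, $D_0\in(0,D)$ and a sufficiently large $\bar R$. There are $r_0,\Lambda_0>0$ such that, for each fixed $r\in(0,r_0]$, both Case 2 and Case 1s satisfy
$$\epsilon^*(\tau,h,\Lambda)\asymp\begin{cases}G(h)^{-1},&\tau\ge D,\\[3pt] \Lambda^{-sp}\min\big\{\tau^s,\ G(h)^{-(1+sp)}\big\},&\tau\le D_0,\end{cases} \tag{5}$$
uniformly over $0<\tau\le h$ and $\Lambda\ge\Lambda_0$. If $\epsilon$ is at most a sufficiently small constant times the right side of (5), then
$$\Xi(t)\le Ce^{-\mu t}\,\Xi(0)+CG(h)\epsilon,\qquad t\ge0, \tag{6}$$
for a constant $\mu>0$. For $\tau\ge D$, estimate (6) needs neither the Lipschitz bound nor compatibility.

The proof is in Appendix B. Since $D_0<D$ is arbitrary, for fixed $\tau$, large fixed $\Lambda$ and small fixed $r$,
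$$\lim_{h\to\infty}\frac1h\log\frac1{\epsilon^*}=\begin{cases}\lambda,&\tau\ge D,\\(1+sp)\lambda,&\tau<D.\end{cases}$$

The larger exponent has a simple source. A long gap turns an error $\epsilon$ into an input jump of size $J\approx G(h)\epsilon$. If the next gap is at least $D$, the jump leaves the history before the network is evaluated again. Otherwise the network sees a history at distance about $J^{1+1/(sp)}$ from $K$. The additional error stays below $\epsilon$ when $\Lambda J^{1+1/(sp)}\lesssim\epsilon$, which gives the exponent in (5).

One might hope to avoid all such effects by enlarging the training set. Two obstructions survive every compact enlargement.

**Theorem 2.** In the setting of Theorem 1, fix $\Lambda\ge\Lambda_0$. Replace $K$ by any set $K'$ with $K\subset K'\subset Q$ that is compact in $\|\cdot\|$.

(i) In Case 1, with the supremum norm on outputs, $\epsilon^*(h,h,\Lambda)=0$ for every $h>0$.

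(ii) In Cases 2 and 1s, $\epsilon^*(\tau,h,\Lambda)\to0$ as $\tau\to0$, uniformly in $h\ge\tau$.

The counterexamples in Cases 1 and 2 can be realized by finite networks.

**Proposition 1.** After enlarging $\Lambda_0$, the statements about Cases 1 and 2 remain true if Definition 2 includes only operators made of finitely many bounded linear functionals of $(X,U)$ followed by a finite ReLU network. In Case 1, the biases are allowed to be continuous functions of the output time.

Both results are proved in Appendix C. There is also a simple remedy that uses fewer measurements.

**Corollary 1.** In the setting of Theorem 1, let $T_i\to\infty$ be any schedule with gaps at most $h$. Keep $T_0$, and thereafter discard each measurement that arrives less than $D$ after the last one kept. Then Case 2, and Case 1s with horizon $h+D$, satisfy (6) whenever $\epsilon\le c/G(h)$, without any Lipschitz bound or compatibility. No rule for discarding measurements after $T_0$ has a threshold of larger order.

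*Proof.* The retained gaps lie in $[D,D+h]$, and $G(D+h)\le G(D)G(h)$. Apply Theorem 1. For optimality, the examples in part (c) of Appendix B use only the measurement at $T_0$. ∎

These results show that Theorem 1 of [1] does not hold for every operator with the stated accuracy. Its proof uses boundedness of the trajectories to keep the histories in the set where the approximation is valid. Theorem 2 shows that this step cannot be repaired from accuracy alone. The proof also identifies the nominal prediction with $X(t+D)$, although the plant is driven by the approximate input. This omits the factor $G(h)$ in Case 1. Our statements concern the worst case over operators and do not conflict with the experiments in [1].

## V. An Explicit Example

Take $\dot X=X+U(t-1)$ and $\kappa(X)=-2X$, with $s=1$ and $p=2$. This plant also satisfies the assumptions of [1], and $G(h)=e^h$.

In Case 1, let $\hat{\mathcal M}=\mathcal M+\epsilon$ and start from zero. On the first gap $U=-2\epsilon$, so
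$$\hat Z(t)-X(t+1)=(2e^t-1)\epsilon.$$
The error is amplified even though the operator is accurate on all histories.

In Case 2, let $h\ge1$ and $w=e^{-2h}$, and set
$$\hat{\mathcal P}=\mathcal P+e^{-h}\ell,\qquad \ell(U)=\frac1w\int_{-w}^{w}\operatorname{sgn}(\sigma)\,e^{\sigma}\,U(\sigma-\tfrac12)\,d\sigma .$$
We have $|\ell(U)|\le2w^{-1/2}\|U\|_{L^2}$ for all $U$, and $|\ell|\le4\bar Rw$ on $K$. The perturbation is therefore $2$-Lipschitz, and its size on $K$ is at most $4\bar Re^{-3h}$.

Between samples, $e^tU(t)$ and $e^{-t}(\hat Z-Y)$ are constant. On the two schedules below, for $i\ge1$, $\ell(U_i)$ is thus exactly the jump of $U_i$ at $\theta=-\frac12$.

- *Uniform period $h+\frac12$.* No history $U_i$ with $i\ge1$ contains a jump. The predictor is exact from $T_1$ on, and every solution decays exponentially.
- *Gaps $h,\frac12,h,\frac12,\dots$.* An error $E_i$ at the start of a long gap produces the input jump $2e^hE_i$ at its end. Half a time unit later, $E_{i+2}=2E_i$. Since $Y(T_{i+1})=e^{-h}Y(T_i)-2E_i\sinh h$, the state is unbounded whenever $\ell(U_0)\ne0$.

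The second schedule contains the first. With the operator unchanged, one additional exact measurement per period turns exponential stability into divergence.

## VI. Conclusion

For smooth plants with an exponentially unstable equilibrium, we found the order of the accuracy that Lipschitz operators certified on smooth histories need for practical stability. The two architectures of [1] have the same threshold once the outputs of Case 1 are controlled in $C^s$. Gaps shorter than the delay multiply the exponent by $1+sp$, and discarding the corresponding measurements removes this loss. We have not treated tracking or plants with $\lambda\le0$.

## Appendix

### A. Proofs of Lemmas 1–4

*Proof of Lemma 1.* Nominal solutions from $|z|\le\rho$ are uniformly bounded and reach a neighborhood of exponential stability in bounded time. Together with Gronwall's inequality over that time, this gives the decay bound.

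The matrix $W=\partial_z\Phi$ solves $\dot W=(H+O(e^{-\mu t}))W$. It is uniformly bounded, by variation of constants and Gronwall's inequality. The first $s$ time derivatives of $\Phi$ are $C^1$ functions of $\Phi$, so (i) follows.

For (ii), choose $T$ with $|\Phi(T,z)|\le|z|/2$ on the ball. For small $\bar d$, Gronwall's inequality gives $|y(t)-\Phi(t,y(0))|\le C\bar d$ for $t\le T$. Thus $|y(T)|\le|y(0)|/2+C\bar d\le\rho$. Iterate, decreasing $\mu$ if necessary. ∎

*Proof of Lemma 2.* We may assume $0<\eta\le1$. While $|d|\le1$, Taylor's formula gives
$$|\dot d-Ad|\le C(|z|+|d|)|d|+C|g|.$$
For $0\le\sigma\le t$ we have
$$\frac{G(t-\sigma)G(\sigma)}{G(t)}\le\min\{1+\sigma,\,1+t-\sigma\}^\nu,\qquad G(\sigma)\le e^{-\lambda(t-\sigma)}G(t).$$
Put $M(t)=\sup_{\sigma\le t}|d(\sigma)|/G(\sigma)$. Apply variation of constants, using $(1+\sigma)^\nu$ for the term $|z||d|$ and $(1+t-\sigma)^\nu$ for the term $|d|^2$. With Lemma 1(i), this yields
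$$\frac{|d(t)-e^{At}d(0)|}{G(t)}\le C\|g\|_\infty+C|z_0|\int_0^t(1+\sigma)^\nu e^{-\mu\sigma}M(\sigma)\,d\sigma+CG(t)M(t)^2 . \tag{7}$$

The weight in the integral is integrable on $[0,\infty)$. Gronwall's inequality therefore gives $M\le C_1(\eta+GM^2)$ for some $C_1\ge1$. We have $M(0)\le\eta$. If $4C_1^2G(\Delta)\eta<1$, the continuous function $M$ cannot reach $2C_1\eta$. In particular, $|d|$ stays below $1$. This proves the first bound, and substituting it in (7) proves (2). ∎

*Proof of Lemma 3.* Let $C_\rho\ge1$ be the constant of Lemma 1(ii). Suppose that $|Y(T_j)|\le C_\rho\rho+1$. Apply Lemma 2 on the $j$th gap with radius $C_\rho\rho+2$. In Cases 1 and 1s, take $z_0=Y(T_j)$ and $g=E_j$. In Case 2, take $z_0=Y(T_j)+E_j$ and $g=0$. This gives the first bound in (3) on that gap.

Lemma 1(ii) on $[0,T_{j+1})$, with $d=\hat Z-Y$, then gives the second bound. For small $c$ it also gives $|Y(T_{j+1})|\le C_\rho\rho+1$. Induction on $j$ completes the proof. ∎

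*Proof of Lemma 4.* Fix a smooth $\chi$ equal to $0$ near $-1$ and to $1$ near $0$. Let $w_j=J_j^{1/s}$, and let $a_{jk}$ be the jump of $U^{(k)}$ at $T_j$. On $[T_j-w_j,T_j)$, add to $U$ the function
$$\chi\Big(\frac{t-T_j}{w_j}\Big)\sum_{k<s}a_{jk}\frac{(t-T_j)^k}{k!}.$$
This removes the jumps of all orders below $s$ and creates no new ones. The intervals are disjoint. For $l\le s$, the $l$th derivative of the correction is at most $C_sJ_jw_j^{-l}\le C_s$. The $p$th power of its $L^p$ norm is at most $C_s^pJ_j^pw_j$. Restrict the result to $[T_i-D,T_i)$ and translate. ∎

### B. Proof of Theorem 1

Part (a) proves sufficiency. Part (b) prepares the three constructions (c)–(e) that prove necessity.

**(a) Sufficiency.** Let $\epsilon$ be at most a small constant times the right side of (5). With $\Lambda_0\ge1$, this makes $G(h)\epsilon$ small. We prove $\|E_i\|\le2\epsilon$ by induction. It holds for $i=0$ because $q_0\in K$. Suppose that it holds for all $j<i$.

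By Lemma 3, the functions $X,Y,\hat Z$ are bounded up to time $T_i$ by constants that depend on $R$ but not on $\bar R$. On the $j$th gap, $\hat Z$ is within $C\epsilon$ of $\Phi(\cdot-T_j,Y(T_j))$ in $C^s$. This is the induction hypothesis in Case 1s, and follows from Lemma 1(i) in Case 2. Hence $U$ has piecewise $W^{s,\infty}$ norm at most some $S=S(R)$. We require $\bar R$ to exceed $R$, $S+C_s$ and the bound on $X$.

If $\tau\ge D$, no sample lies in $(T_i-D,T_i)$. Then $q_i\in K$ and $\|E_i\|\le\epsilon$.

Now let $\tau\le D_0$. By the chain rule and (3), on the $j$th gap,
$$U^{(k)}(t)=\kappa_k(Y(t))+O\big(G(t-T_j)\epsilon\big),\qquad k<s .$$
Since $Y$ is continuous, the jumps at $T_j$ are at most $J_j=CG(T_j-T_{j-1})\epsilon$. For $j=0$ this uses compatibility.

The width condition of Lemma 4 holds. After a gap of length at most $D$, we have $J_j\le C\epsilon\le\min\{1,\tau\}^s$. After a longer gap, we have $J_j\le CG(h)\epsilon\le\min\{1,D\}^s$.

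At most $D/\tau$ samples lie in $(T_i-D,T_i)$, and only the first can follow a gap longer than $D$. Therefore
$$\operatorname{dist}(q_i,K)^p\le C\epsilon^{p+1/s}\big(\tau^{-1}+G(h)^{p+1/s}\big).$$
Take $\Lambda_0\ge\Lambda_*$. Since $q_i\in Q$,
$$\|E_i\|\le\epsilon+2\Lambda\operatorname{dist}(q_i,K)\le\epsilon+C\epsilon\Big[\Lambda^p\epsilon^{1/s}\big(\tau^{-1}+G(h)^{p+1/s}\big)\Big]^{1/p}\le2\epsilon .$$

This closes the induction. Estimate (6) follows from (3), from $|U|\le C|\hat Z|$ for $t\ge0$, and from $\sup_{[0,D]}|X|\le C\,\Xi(0)$. Decreasing the small constant makes $CG(h)\epsilon\le r$.

**(b) Preparation for necessity.** We construct Case 2 operators $\hat{\mathcal P}=\mathcal P+E$. In each, $E$ is $\Lambda_E$-Lipschitz for a prescribed large $\Lambda_E\ge1$, and $|E|\le C$ on $Q$ independently of $\Lambda_E$.

The Case 1s operator $\hat{\mathcal M}=\Phi(\cdot,\hat{\mathcal P})$ produces the same closed loop. By Lemma 1(i), its error is at most $C|E|$ and its Lipschitz constant is at most $C(\Lambda_*+\Lambda_E)$. Choose $\Lambda_E=c\Lambda$ and $\Lambda_0$ large, so that both operators are $\Lambda$-Lipschitz.

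Estimate (4) implies that all sufficiently small admissible data satisfy
$$\Xi(t)\le2r\quad\text{for all }t\ge0. \tag{8}$$
If (8) fails for zero data, or for arbitrarily small data, it follows that $\epsilon^*\le C\sup_K|E|$. From here on, constants do not depend on $r\le r_0\le1$.

Choose $\phi\in C_c^\infty(0,1)$ with $\int\phi=1$ and $\int\sigma^k\phi(\sigma)\,d\sigma=0$ for $1\le k<s$. Put $\psi(\sigma)=\phi(\sigma)-\phi(-\sigma)$ and
$$\mathcal J_w[U](T)=\int_{-1}^1\psi(\sigma)\,U(T+w\sigma)\,d\sigma .$$
Hölder's inequality gives
$$|\mathcal J_w[U](T)|\le C\|U\|_\infty,\qquad |\mathcal J_w[U](T)|\le C_\psi w^{-1/p}\|U\|_{L^p(T-w,T+w)} . \tag{9}$$
If $U$ is $W^{s,\infty}$ on $(T-w,T)$ and on $(T,T+w)$, Taylor's formula on each side gives
$$\big|\mathcal J_w[U](T)-\big(U(T^+)-U(T^-)\big)\big|\le Cw^k\|U^{(k)}\|_\infty,\qquad1\le k\le s, \tag{10}$$
with the norm taken over these two intervals.

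**(c) One long gap.** Use zero data and period $h\ge h_0$, where $h_0$ is a large constant. Choose a unit vector $v$ with $|e^{Ah}v|\ge c_0G(h)$. Let $E\equiv\eta v$ with $\eta=4r/(c_0G(h))$. By (2) and Lemma 1(i),
$$|Y(h)|\ge\big(c_0-Cr-C/G(h)\big)G(h)\eta>2r$$
for small $r_0$ and large $h_0$.

For $h<h_0$, take $E\equiv v_0$ for a fixed $v_0$ with $|\kappa(v_0)|>2r_0$. This is possible for small $r_0$, since Assumptions 2 and 3 force $\Gamma\ne0$. Then $|U(0)|>2r$. In both ranges, $\epsilon^*\le C/G(h)$.

**(d) Alternating long and short gaps.** Let $\tau\le D_0$ and $h\ge h_0$. Since $H$ is Hurwitz, the identity
$$e^{Ah}=e^{Hh}-\int_0^he^{H(h-\sigma)}B\Gamma e^{A\sigma}\,d\sigma$$
gives $cG(h)\le C+C\max_{\sigma\le h}|\Gamma e^{A\sigma}|$. For large $h_0$, there are therefore $h'\le h$ and a unit vector $v$ with
$$|\Gamma e^{Ah'}v|\ge c_1G(h).$$
This implies $G(h')\ge cG(h)$, so $h'\ge D$ after enlarging $h_0$.

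Use zero data and the gaps $h',D_0,h',D_0,\dots$. Set
$$a=\frac4{c_1G(h)},\qquad w=\Big(\frac{C_\psi a}{\Lambda_E}\Big)^p,\qquad E(X,U)=a\big(w^s+|\mathcal J_w[U](-D_0)|\big)v .$$
Enlarging $h_0$ makes $w$ as small as needed, and in particular $w\le\min\{D_0,D-D_0\}$. By (9), $E$ is $\Lambda_E$-Lipschitz and bounded on $Q$. By (10),
$$\sup_K|E|\le Caw^s\le C\Lambda^{-sp}G(h)^{-(1+sp)} . \tag{11}$$

Suppose that (8) holds. Write $E_i=\eta_iv$ and $\zeta=w^s+r$. Then
$$aw^s\le\eta_i\le C\zeta/G(h). \tag{12}$$
For small $\zeta$, Lemma 3 gives $|\hat Z|\le C\zeta$ at all times. Hence $|U^{(s)}|=|\kappa_s(\hat Z)|\le C\zeta$ between samples, and the right side of (10) with $k=s$ is at most $w^s$.

Let $T_i$ begin a long gap. The history at $T_{i+1}$ has no jump, so $\eta_{i+1}\le2aw^s\le2\eta_i$. Applying (2) with $d(0)=-\eta_iv$ gives
$$\hat Z(T_{i+1})-\hat Z(T_{i+1}^-)=-\eta_ie^{Ah'}v+O\big(\zeta G(h)\eta_i\big)+O(\eta_i).$$
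On the segment joining these two values of $\hat Z$, we have $\kappa'=\Gamma+O(\zeta)$. The jump $J$ of $U$ at $T_{i+1}$ thus satisfies
$$|J|\ge\big(c_1-C\zeta-C/G(h)\big)G(h)\eta_i\ge\tfrac12c_1G(h)\eta_i .$$

At time $T_{i+2}$ this jump is located at $\theta=-D_0$. By (10), $\eta_{i+2}\ge a|J|\ge2\eta_i$. Repeating this contradicts (12). Hence $\epsilon^*$ is at most a constant times the right side of (11).

**(e) Many short gaps.** Let $\tau\le D_0$. Use $T_i=i\tau$ and put $N=\lfloor D_0/\tau\rfloor\asymp1/\tau$. Fix $v\in\mathbb R^n$ and a unit vector $\xi\in\mathbb R^m$ with $\xi^\top\Gamma v=1$. Let $\gamma\ge11$ be a constant chosen below, and set
$$a=4\gamma,\qquad w=\frac1N\Big(\frac{C_\psi|v|a}{\Lambda_E}\Big)^p,\qquad E(X,U)=\frac aN\sum_{k=1}^N(-1)^k\,\xi^\top\mathcal J_w[U](-k\tau)\,v .$$
For large $\Lambda_0$ we have $w\le\min\{\tau/2,D-D_0\}$. The $N$ windows are then disjoint and lie in $[-D,0]$. By (9) and Hölder's inequality for sums, $E$ is bounded on $Q$ and has Lipschitz constant at most $C_\psi|v|a(Nw)^{-1/p}=\Lambda_E$. By (10),
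$$\sup_K|E|\le Caw^s\le C\Lambda^{-sp}\tau^s . \tag{13}$$

For small $\delta>0$, take
$$U_0(\theta)=\frac{\delta}{\|\psi\|_{L^2}^2}\sum_{k=1}^N(-1)^k\,\psi\Big(\frac{\theta+k\tau}w\Big)\xi ,$$
and obtain $X(0)$ by integrating backward from $Y(0)=0$. These data tend to zero with $\delta$. They are compatible because $U_0$ vanishes near $0$, so they are admissible for small $\delta$.

Put $b_j=(-1)^j\xi^\top\mathcal J_w[U](j\tau)$ for $j\ge-N$. Then $b_j=\delta$ for $j<0$, and
$$E_i=(-1)^iy_iv,\qquad y_i=\frac aN\sum_{k=1}^Nb_{i-k},\qquad y_0=a\delta .$$
Suppose that (8) holds, so that $|y_i|\le Car$. We obtain a contradiction by proving
$$y_{j+1}\ge(1+\gamma/N)\,y_j\quad\text{for all }j\ge0. \tag{14}$$

Assume (14) for $j<i$, and put $y_{-1}=0$. For small $ar$, Lemma 3 with $\tau$ in place of $h$ gives $|\hat Z|\le Cy_i$ on $[0,T_{i+1})$. Thus $|\dot U|\le Cy_i$ there, between samples. By (2), the jump of $U$ at $T_i$ is
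$$(-1)^i\,\Gamma\big(y_iv+y_{i-1}e^{A\tau}v\big)+O(y_i^2).$$
For $i=0$, this follows directly from $U(0^-)=0$.

Now $\xi^\top\Gamma e^{A\tau}v=1+O(\tau)$. The induction hypothesis also gives $\tau y_{i-1}\le\tau Ny_i/\gamma\le Dy_i/\gamma$. Using (10) with $k=1$, we obtain
$$|b_i-y_i-y_{i-1}|\le C\big(\gamma^{-1}+ar+w\big)y_i ,$$
with $C$ independent of $\gamma$. Choose $\gamma$ large, and then $r_0$ small and $\Lambda_0$ large, so that the right side is at most $y_i/2$. Then $y_i/2\le b_i\le3y_i$. The same bounds hold at all earlier nonnegative indices.

If $i\ge N$, then
$$b_{i-N}\le3y_{i-N}\le3(1+\gamma/N)^{-N}y_i\le\frac{3y_i}{1+\gamma}\le\frac{y_i}4 .$$
If $i<N$, then $b_{i-N}=y_0/a\le y_i/4$. In either case,
$$y_{i+1}-y_i=\frac aN(b_i-b_{i-N})\ge\frac\gamma N\,y_i .$$
This proves (14). Hence $\epsilon^*\le C\Lambda^{-sp}\tau^s$ by (13).

Part (c) gives the upper bound in the first line of (5). Parts (d) and (e) give the second line for $h\ge h_0$. For $h<h_0$ we have $\tau^s\le D^s\le CG(h)^{-(1+sp)}$, so (e) alone suffices. ∎

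### C. Proofs of Theorem 2 and Proposition 1

*Proof of Theorem 2.* We use the fact that uniformly bounded linear maps which tend to zero on a dense set tend to zero uniformly on compact sets. For fixed $\Lambda$, the maps $E$ of part (e) are linear and uniformly bounded. By (10), they tend to zero on smooth histories as $\tau\to0$. Hence $\sup_{K'}|E|\to0$, which proves (ii).

For (i), take $\xi,v$ as in part (e), $0<b\le r$, and a large $\omega\in(2\pi/h)\mathbb N$. Define
$$\ell(U)=\frac1D\int_{-D}^0\sin(\omega\theta)\,\xi^\top U(\theta)\,d\theta,\qquad \hat{\mathcal M}(q)(t)=\mathcal M(q)(t)+\big(b+8|\ell(U)|\big)\sin(\omega t)\,v .$$
The Lipschitz constant is at most $\Lambda_*+8|v|D^{-1/p}$, which we may assume is below $\Lambda_0$. Also, $\sup_{K'}|\ell|\to0$ as $\omega\to\infty$. The error on $K'$ is therefore below any given $\epsilon>0$ for small $b$ and large $\omega$.

Use zero data and period $h$, and suppose that (8) holds. Then $\eta_i:=b+8|\ell(U_i)|$ lies in $[b,17r]$. On the $j$th gap, put $z_j(t)=\Phi(t-T_j,Y(T_j))=O(r)$. Since $\omega T_j\in2\pi\mathbb Z$, the mean value theorem gives, for small $r_0$,
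$$\xi^\top U(t)=\xi^\top\kappa(z_j(t))+\vartheta(t)\,\eta_j\sin(\omega t),\qquad \vartheta=1+O(r)\ge\tfrac23 .$$

Let $T_i\ge D$. The history $U_i$ meets at most $2+D/h$ gaps. Integrating by parts on each shows that the first term contributes $O((1+1/h)/\omega)$ to $\ell(U_i)$, uniformly in $i$. The mean of $\sin^2(\omega t)$ over the history tends to $1/2$. For large $\omega$, therefore,
$$\ell(U_i)\ge\tfrac14\min_j\eta_j-\tfrac b8,$$
where the minimum is over those gaps. Thus $\eta_i\ge2\min_j\eta_j$, and so $\liminf\eta_i\ge2\liminf\eta_i$. This is impossible for a sequence in $[b,17r]$. ∎

*Proof of Proposition 1.* Restricting the class of operators preserves sufficiency. For necessity, take $r_0\le\bar R/2$. Let $\mathcal G$ be one of the counterexamples above, built with Lipschitz bound $\Lambda'=\Lambda/\sqrt n$ and with error at most $\epsilon>0$.

Given $\beta$, choose data as in its construction with $\beta(\Xi(0),0)\le r$. The resulting violation of (8) is determined by finitely many evaluations of $\mathcal G$. Stopping at the first sample where $\Xi>2r$, if there is one, ensures that all these evaluation points lie in $Q$.

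Let $\{q^j\}$ consist of these points and a finite $\delta'$-net of the training set. Choose linear functionals $\ell_{jk}$ of norm one on $\mathbb R^n\times L^p$ with $\ell_{jk}(q^k-q^j)=\|q^k-q^j\|$. Each is a linear function of $X$ plus an integral against $U$. For each output coordinate $\alpha$, and at each output time in Case 1, set
$$\mathcal N_\alpha(q)=\min_j\max_k\big\{\mathcal G_\alpha(q^j)+\Lambda'\ell_{jk}(q-q^j)\big\}.$$

Finite minima and maxima are ReLU networks, and $\mathcal N$ is $\Lambda$-Lipschitz. At $q=q^l$, the inner maximum is $\mathcal G_\alpha(q^j)+\Lambda'\|q^l-q^j\|$. This is at least $\mathcal G_\alpha(q^l)$, with equality for $j=l$. Hence $\mathcal N$ agrees with $\mathcal G$ at every $q^l$ and reproduces the violation. Its error on the training set is at most $\epsilon+2\Lambda\delta'$, which is at most $2\epsilon$ for small $\delta'$. ∎
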